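\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{A Short Proof of the Utility Guarantee for\\ Rank Aggregation under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In locally private rank aggregation, an untrusted curator must build a consensus ranking from randomized reports.
The \texttt{LDP-KwikSort} protocol of Yan, Li and Liu does this by asking each agent about a few random pairs of alternatives.
Their main theorem says that, under the \textsf{Mallows} model, fewer than $6\mu$ pairs are misjudged with probability at least $1-2^{-6\mu}$, for an explicit $\mu$.
Its proof combines the Hoeffding and Chernoff bounds and treats the pairs as independent, which they are not.
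We prove the theorem, with the same constants and for all parameter values, by expanding one product and applying Markov's inequality once.
The proof is self-contained, does not assume independence between pairs, and covers both the \emph{Randomized Response} and the \emph{Laplace} versions of the protocol.
\end{abstract}

\section{Introduction}

Rank aggregation turns the rankings held by many agents into a single representative ranking.
Rankings can be sensitive, and the curator who collects them need not be trustworthy.
\emph{Local differential privacy} (LDP)~\cite{KLNRS} deals with this by having every agent randomize what she sends.
One then needs to know how much of the consensus survives the noise.

Yan, Li and Liu~\cite{YLL} studied this question for their protocol \texttt{LDP-KwikSort}.
Their main theorem~\cite[Theorem~2]{YLL} is an exponential tail bound on the number of pairs of alternatives whose majority the curator misjudges.
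They bound the error probability of one pair by Hoeffding's inequality, and then pass to all pairs by a Chernoff bound for independent trials.
The second step is not justified as it stands, because the comparisons within a ranking are tied together by transitivity.

This paper gives a more direct argument, with two features.
\begin{enumerate}
\item
The two rounds of concentration are replaced by one calculation of the generating function of the error count.
The only tail inequality used is Markov's.
Under the simplifying assumptions made in the original proof, the calculation takes one line.
\item
The theorem is proved without those assumptions: the agents hold actual \textsf{Mallows} rankings, and the number of answers per pair is random.
The dependence within a ranking is handled by one elementary lemma, which comes down to the fact that a tournament has at most one unbeaten vertex.
\end{enumerate}

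Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:protocol} recalls the protocol.
All proofs are in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

This section recalls rank aggregation, the data model and the privacy notion.
The main symbols are collected in Table~\ref{tab:notation}.

\begin{table}[h]
\centering\small
\caption{Notations}\label{tab:notation}
\begin{tabular}{l|l}
\hline
$n$, $m$ & numbers of agents and of alternatives, $m\ge2$\\
$U$, $M$ & set of pairs of alternatives, and its size $\binom m2$\\
$\epsilon$, $K$ & privacy budget and number of queries per agent, $\epsilon>0$, $1\le K\le M$\\
$\theta$, $\theta^*$ & dispersion parameter in $[0,1]$, and $\theta/(2-\theta)$\\
$\sigma_{iu}$, $\widetilde\sigma_{iu}$ & true and recorded answers of agent $i$ on the pair $u$\\
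$S_u$, $\widetilde S_u$ & their sums over the agents\\
$X$ & number of bad pairs\\
\hline
\end{tabular}
\end{table}

\subsection{Rank Aggregation}

Let $A=\{a_1,\dots,a_m\}$ and $U=\{(a_j,a_l):j<l\}$.
For a ranking $L$ of $A$ and a pair $u=(a_j,a_l)$, put $\sigma_u(L)=1$ if $L$ places $a_j$ before $a_l$, and $\sigma_u(L)=-1$ otherwise.
For a profile $\mathbf L=(L_1,\dots,L_n)$, write
\[
\sigma_{iu}=\sigma_u(L_i),\qquad S_u=\sum_{i=1}^n\sigma_{iu},\qquad \texttt{cmp}(\mathbf L)=(S_u)_{u\in U}.
\]
The algorithm \texttt{KwikSort}~\cite{ACN} runs quicksort with random pivots and decides the comparison $u$ by the sign of $S_u$.
Thus only the signs in $\texttt{cmp}(\mathbf L)$ matter.

\subsection{The Mallows Model}

Label the alternatives so that the ground truth ranking is $a_1,\dots,a_m$.
In the \textsf{Mallows} model~\cite{Mallows}, parametrized as in~\cite{YLL}, every pair that a ranking inverts multiplies its weight by $1-\theta$.
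Since $1-\theta=(1-\theta^*)/(1+\theta^*)$, this says that
\begin{equation}\label{eq:mallows}
\Pr[L]\ \propto\ \prod_{u\in U}\bigl(1+\theta^*\sigma_u(L)\bigr).
\end{equation}

\subsection{Local Differential Privacy}

\begin{definition}[$\epsilon$-LDP~\cite{KLNRS}]
A protocol whose queries do not depend on the data is $\epsilon$-LDP if, for fixed queries, changing an agent's ranking multiplies the probability of any event concerning her reports by at most $e^\epsilon$.
\end{definition}

\section{Related Work}\label{sec:related}

Under the central model of privacy, Hay, Elagina and Miklau~\cite{HEM} proposed a private version of \texttt{KwikSort}.
Under the local model, the protocol and the three theorems below are due to Yan, Li and Liu~\cite{YLL}.
Alabi et al.~\cite{AGKM} and Hillebrand et al.~\cite{HMSV} later obtained worst-case guarantees for other private algorithms.
Xu, Sun and Cheng~\cite{XSC} analyzed randomized response when an agent's comparisons are independent.
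We know of no argument for the tail bound of~\cite{YLL} other than the original one.

Without privacy, the number of \textsf{Mallows} samples needed to recover the ground truth exactly was studied by Caragiannis, Procaccia and Shah~\cite{CPS}.
For exact recovery a union bound over pairs suffices, so dependence is no obstacle.
Braverman and Mossel~\cite{BM} point out that the \textsf{Mallows} model is the model of independent noisy comparisons conditioned on transitivity, an event of probability $2^{-\Omega(m^2)}$ at a fixed noise level.
Lemma~\ref{lem:mallows} shows that this conditioning costs nothing for the expectations we need.

Our tools are classical.
The exponential moment method goes back to Bernstein and Chernoff~\cite{Chernoff}.
The idea that product moment bounds can replace independence in it is found in Schmidt, Siegel and Srinivasan~\cite{SSS} and in Panconesi and Srinivasan~\cite{PS}.
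Inequality~\eqref{eq:queries} is an instance of the negative dependence of sampling without replacement~\cite{JP}.
Inequality~\eqref{eq:degrees} also follows by convexity from Landau's condition on score sequences~\cite{Landau}, and its equality case gives the familiar product formula for the \textsf{Mallows} normalizing constant.
We prove both inequalities directly.
We are not aware of an earlier statement of Lemma~\ref{lem:mallows}.

\section{Locally Private Rank Aggregation}\label{sec:protocol}

We now describe \texttt{LDP-KwikSort}~\cite{YLL} and the error to be bounded.

\subsection{Local Perturbation}

Agent $i$ receives a uniformly random set $Q_i\subseteq U$ of $K$ pairs.
These sets are independent of one another and of the rankings.
She perturbs her $K$ answers independently, in one of two ways.
\begin{itemize}
\item
In \texttt{LDP-KwikSort:RR}, she flips each answer with probability $1/(e^{\epsilon/K}+1)$, following Warner~\cite{Warner}.
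\item
In \texttt{LDP-KwikSort:Lap}, she encodes each answer as $0$ or $1$ and adds Laplace noise of scale $K/\epsilon$.
The curator rounds at $1/2$, so the answer is flipped with probability $\frac12e^{-\epsilon/(2K)}$.
\end{itemize}
Let $\widetilde\sigma_{iu}\in\{-1,1\}$ be the recorded answer for $u\in Q_i$, and let $\widetilde\sigma_{iu}=0$ for $u\notin Q_i$.
Given $L_i$ and $Q_i$, the recorded answers are independent with means $\rho\,\sigma_{iu}$, where $\rho\in(0,1)$ is, respectively,
\begin{equation}\label{eq:rho}
\rho_{rr}=1-\frac{2}{e^{\epsilon/K}+1}\ \ge\ 1-\frac{2}{\epsilon/K+2}=\frac{\epsilon}{\epsilon+2K},
\qquad
\rho_{lap}=1-e^{-\epsilon/(2K)}.
\end{equation}

\subsection{Post-processing}

The curator computes $\widetilde S_u=\sum_i\widetilde\sigma_{iu}$ for every pair and runs \texttt{KwikSort} on these values.
(The RR version first divides them by $\rho_{rr}$, which changes no sign.)
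The \emph{error} is the number of pairs for which $\widetilde S_u$ and $S_u$ have different signs.
We bound a count that is at least as large.

\begin{definition}
A pair $u$ is \emph{bad} if $\widetilde S_u\le0$ or $S_u\le0$. The number of bad pairs is $X$.
\end{definition}

On every other pair, the estimate, the true majority and the ground truth strictly agree.
Hence $X$ bounds the error whether it is measured against $\texttt{cmp}(\mathbf L)$, as in the statement in~\cite{YLL}, or against the ground truth, as in the proof there.
This holds however ties are treated.

\section{Theoretical Analysis}\label{sec:analysis}

The theorems are numbered as in~\cite{YLL}. The main one is Theorem~\ref{thm:rr}.

\subsection{Privacy Guarantee}

The privacy argument is standard, and we include it for completeness.
(For the Laplace version, \cite{YLL} states a weaker, individual form of LDP.)

\begin{theorem}
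Both versions of \texttt{LDP-KwikSort} are $\epsilon$-LDP.
\end{theorem}
\begin{proof}
Changing a true answer multiplies the probability, or density, of the corresponding report by at most $e^{\epsilon/K}$.
Multiply over the $K$ independently perturbed reports.
\end{proof}

\subsection{Utility Guarantee}

\subsubsection{Analysis of \texttt{LDP-KwikSort:RR}}

\begin{theorem}\label{thm:rr}
Let $L_1,\dots,L_n$ be independent \textsf{Mallows} rankings with dispersion parameter $\theta$ and a common ground truth, and let
\[
\mu=2\binom m2\exp\left(-\frac{\epsilon^2K}{(\epsilon+2K)^2}\cdot\frac{{\theta^*}^2n}{m(m-1)}\right).
\]
Then, with probability at least $1-2^{-6\mu}$, \texttt{LDP-KwikSort:RR} has $X<6\mu$, and hence error less than $6\mu$.
\end{theorem}

\begin{proof}
Put $\alpha=\rho\theta^*<1$, $z=\sqrt{1-\alpha^2}$ and $t=(1-\alpha)/z\in(0,1]$.
These are chosen so that
\[
t^y=(1-\alpha y)/z\qquad\text{for }y=\pm1.
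\]
A bad pair has $t^{\widetilde S_u}+t^{S_u}\ge1$.
So for every $s\ge0$,
\begin{equation}\label{eq:expand}
(1+s)^X\le\prod_{u\in U}\bigl(1+s\,t^{\widetilde S_u}+s\,t^{S_u}\bigr)
=\sum_{F,G}s^{|F|+|G|}\prod_{i=1}^nV_i,
\qquad
V_i=\prod_{u\in F}t^{\widetilde\sigma_{iu}}\prod_{u\in G}t^{\sigma_{iu}},
\end{equation}
where the sum is over disjoint $F,G\subseteq U$.
Fix $F$ and $G$, and put $H=F\cup G$.
The $V_i$ are independent, so it is enough to consider one agent.
We average over her noise, her ranking and her queries, in that order.
For the ranking we use the following lemma, proved just after this proof.

\begin{lemma}\label{lem:mallows}
If $L$ has the law~\eqref{eq:mallows} and $0\le c_u\le\theta^*$ for all $u\in U$, then
\[
\E\prod_{u\in U}\bigl(1-c_u\sigma_u(L)\bigr)\le\prod_{u\in U}(1-c_u\theta^*).
\]
\end{lemma}

Averaging over the noise replaces $t^{\widetilde\sigma_{iu}}$ by $(1-\alpha\rho\sigma_{iu})/z$ for $u\in Q_i$.
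The coefficients $\alpha\rho$ and $\alpha$ lie in $[0,\theta^*]$, and $1-\alpha\theta^*\le1-\alpha\rho\theta^*=z^2$.
The lemma therefore gives
\begin{equation}\label{eq:agent}
\E[V_i\mid Q_i]
=\E\left[\prod_{u\in F\cap Q_i}\frac{1-\alpha\rho\sigma_{iu}}{z}\prod_{u\in G}\frac{1-\alpha\sigma_{iu}}{z}\ \middle|\ Q_i\right]
\le z^{|F\cap Q_i|+|G|}\le z^{|H\cap Q_i|}.
\end{equation}
The set $Q_i$ misses $k$ specified pairs with probability $\binom{M-K}{k}/\binom Mk\le(1-K/M)^k$.
Applying this to each term in the expansion of the product below, and then using $1-z\ge\alpha^2/2$, we get
\begin{equation}\label{eq:queries}
\E V_i\le\E\prod_{u\in H}\bigl(z+(1-z)\mathbf 1[u\notin Q_i]\bigr)
\le\Bigl(1-(1-z)\frac KM\Bigr)^{|H|}
\le\exp\Bigl(-\frac{\alpha^2K|H|}{2M}\Bigr).
\end{equation}
Thus $\E\prod_iV_i\le w^{|F|+|G|}$, where $w=\exp(-\alpha^2Kn/(2M))$.
By~\eqref{eq:rho} we have $2Mw\le\mu$, so summing in~\eqref{eq:expand} yields
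\begin{equation}\label{eq:pgf}
\E(1+s)^X\le(1+2sw)^M\le e^{s\mu}.
\end{equation}
Take $s=3$.
By Markov's inequality and $e^3<2^6$, we obtain $\Pr[X\ge6\mu]\le e^{3\mu}\,4^{-6\mu}\le2^{-6\mu}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mallows}]
The two sides are equal if $\theta\in\{0,1\}$, so let $0<\theta<1$.
Define
\[
W(b)=\sum_L\prod_{u\in U}\bigl(1+b_u\sigma_u(L)\bigr)\qquad\text{for }b\in[-\theta^*,\theta^*]^U.
\]
For $y=\pm1$ we have
\[
(1+\theta^*y)(1-c_uy)=(1-c_u\theta^*)(1+b_uy),\qquad\text{where }b_u=\frac{\theta^*-c_u}{1-c_u\theta^*}\in[0,\theta^*].
\]
So the left side of the lemma divided by the right side is $W(b)/W(\theta^*,\dots,\theta^*)$.
It suffices to show that $(\theta^*,\dots,\theta^*)$ maximizes $W$.

Since $W$ is affine in each coordinate, it attains its maximum at a corner of the cube.
The signs of a corner define a tournament $T$ on $A$, and $(\theta^*,\dots,\theta^*)$ defines a transitive one.
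At a corner $W=(1+\theta^*)^MZ(T)$, where
\[
Z(T)=\sum_L(1-\theta)^{\#\{\text{pairs on which $L$ and $T$ disagree}\}}
=\sum_{v\in A}(1-\theta)^{d(v)}Z(T-v).
\]
Here $d(v)$ is the number of alternatives that beat $v$ in $T$, and the last sum groups the rankings by their first element.

Form a random set $R$ by keeping each alternative independently with probability $\theta$.
The event that $v\in R$ and no member of $R$ beats $v$ has probability $\theta(1-\theta)^{d(v)}$.
These $m$ events are disjoint, since of any two alternatives one beats the other.
Their union is contained in the event $R\neq\emptyset$, and equals it if $T$ is transitive.
Hence
\begin{equation}\label{eq:degrees}
\sum_{v\in A}(1-\theta)^{d(v)}\le\frac{1-(1-\theta)^m}{\theta},
\end{equation}
with equality for transitive $T$.
By induction on $m$, starting from $Z=1$ for one alternative,
$Z(T)\le\prod_{k=1}^m\frac{1-(1-\theta)^k}{\theta}$, again with equality for transitive $T$.
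\end{proof}

Inequality~\eqref{eq:pgf} says more than the theorem.
1) For any $r\ge\mu$, the choice $1+s=r/\mu$ gives $\Pr[X\ge r]\le e^{-\mu}(e\mu/r)^r$.
2) Since $1+sX\le(1+s)^X$, letting $s\to0$ gives $\E X\le\mu$.
So with probability at least $1-\mu$ no pair is bad, and the protocol outputs the ground truth.
This is the useful form when $\mu$ is small, where $1-2^{-6\mu}$ is close to zero.

\subsubsection{Analysis of \texttt{LDP-KwikSort:Lap}}

\begin{theorem}
Theorem~\ref{thm:rr} holds for \texttt{LDP-KwikSort:Lap} with
\[
\mu=2\binom m2\exp\left(-\bigl(1-e^{-\epsilon/(2K)}\bigr)^2K\cdot\frac{{\theta^*}^2n}{m(m-1)}\right).
\]
\end{theorem}
\begin{proof}
The value of $\rho\in(0,1)$ was used only to check that $2Mw\le\mu$.
For $\rho=\rho_{lap}$ and this $\mu$, equality holds.
\end{proof}

\subsection{Discussion}

The proof in~\cite{YLL} works in an idealized setting.
Each pair is put to exactly $n^*=nK/M$ agents, each true answer has mean $\theta^*$, different pairs are independent, and errors are counted against the ground truth.
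In that setting Lemma~\ref{lem:mallows}, inequality~\eqref{eq:queries} and the terms $t^{S_u}$ are not needed.
For $X'=\#\{u:\widetilde S_u\le0\}$, everything before Markov's inequality reduces to
\[
\E\,4^{X'}\le\prod_{u\in U}\bigl(1+3\,\E\,t^{\widetilde S_u}\bigr)=(1+3z^{n^*})^M\le e^{3\mu/2}.
\]
This line replaces both the Hoeffding step and the Chernoff step of~\cite{YLL}.

The rest of our proof serves to remove the idealization.
Some argument is needed for this, because errors on different pairs can be positively correlated.
Take $m=K=3$, $n=1$ and $\theta=0$.
The recorded answers on $(a_1,a_2)$ and $(a_1,a_3)$ each contradict the ground truth with probability $\frac12$, but both do so with probability $\frac14(1+\rho^2/3)$.
By continuity the correlation stays positive for small $\theta>0$.

The proof also covers two other readings of the model.
If an agent's true answers are independent with mean $\theta^*$, then Lemma~\ref{lem:mallows} holds with equality.
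If the queries are fixed in advance so that each pair is asked $n^*$ times, then~\eqref{eq:agent} gives $\E\prod_iV_i\le z^{n^*|H|}\le w^{|H|}$ directly.

\section{Conclusion}\label{sec:conclusion}

The utility guarantees of \texttt{LDP-KwikSort} hold with the constants stated in~\cite{YLL}, and both follow from the single bound $\E(1+s)^X\le e^{s\mu}$.
The \textsf{Mallows} model enters only through Lemma~\ref{lem:mallows}.

Two questions remain:
1) which other ranking models, such as the Plackett--Luce model, satisfy an inequality of the same kind;
2) how much $\mu$ can be reduced by using the fact that alternatives far apart in the ground truth are inverted less often than adjacent ones.

\end{document}
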